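\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title[Linear bounds for the total variation distance]
{Linear bounds for the total variation distance between
polynomial mappings in normal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be a standard normal vector and let $g$ be a mapping with $r$
non-constant polynomial components of degree at most $d$, where $d\ge2$.
We prove that $\TV(f(Z),g(Z))\le C\|f(Z)-g(Z)\|_2$ for every polynomial
mapping $f$, with $C$ depending on $g$ and on the degree of $f$, if the
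leading forms of $g$ have Birch rank at least $d+4\sqrt{r(d-1)}$.
No threshold smaller than $\max\{d+1,\sqrt{r(d-1)}\}$ is sufficient, so
the optimal one has order $d+\sqrt{rd}$. The proof rests on a
sublevel set estimate for the least singular value of a polynomial matrix.
\end{abstract}

\maketitle

\noindent
Keywords: polynomial mapping, total variation distance, Gaussian measure,
Malliavin matrix, Birch rank

\noindent
AMS Subject Classification: 60E15, 60H07, 28C20, 26D05

\section{Introduction}

Throughout the paper $Z$ is a standard normal vector in $\R^n$ and
$f,g\colon\R^n\to\R^r$ are polynomial mappings. We compare the distance
$$
\TV\bigl(f(Z),g(Z)\bigr):=\sup\bigl\{\E\varphi(f(Z))-\E\varphi(g(Z))\colon
\varphi\in C_0^\infty(\R^r),\ \|\varphi\|_\infty\le1\bigr\}
$$
with $\|f(Z)-g(Z)\|_2:=(\E|f(Z)-g(Z)|^2)^{1/2}$.

For $r=1$ and polynomials of degree at most $d$, with $g$ non-constant,
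the Davydov--Martynova inequality (see \cite{DM}, \cite{Kos}) bounds the
first quantity by $C(d,g)\|f(Z)-g(Z)\|_2^{1/d}$. H\"older estimates and
fractional regularity for nondegenerate mappings with $r\ge2$ were studied
in \cite{NNP}, \cite{BKZ} and, recently, in \cite{KZ1}, \cite{KZ2}.
In this generality the exponent cannot exceed $1/d$, as $x_1^d$ shows.
Less singular polynomials are expected to behave better (see the discussion
in \cite{GM}), and for a single quadratic polynomial the picture is clear.
Improving a result of Zintout \cite{Zin}, Kosov \cite{Kos} proved the
linear bound
\begin{equation}\label{lin}
\TV\bigl(f(Z),g(Z)\bigr)\le C(g,\deg f)\,\|f(Z)-g(Z)\|_2
\end{equation}
when the quadratic part of $g$ has rank at least three, and observed that
rank two is not enough. Our aim is to find what replaces the number three
for arbitrary $d$ and $r$.

We use the notion of rank that goes back to Birch \cite{Birch}. For a system
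$h=(h_1,\ldots,h_r)$ of forms of positive degrees on $\R^k$, with Jacobian
matrix $J_h$, put
$$
V(h):=\{0\}\cup\{x\in\C^k\colon \operatorname{rank}J_h(x)<r\},\qquad
\rk h:=k-\dim V(h).
$$
For one quadratic form this is the usual rank. By the rank of $g$ we mean the
rank of the system of the leading forms of its components. Let
$m_*(r,d)$ be the least $m$ such that \eqref{lin} holds for every $g$ of rank
at least $m$ with $r$ non-constant components of degree at most $d$.
Our main result (see Corollary \ref{cor1}) is that, for all $r\ge1$ and
$d\ge2$,
\begin{equation}\label{main}
\max\bigl\{d+1,\sqrt{r(d-1)}\bigr\}\le m_*(r,d)\le
\bigl\lceil d+4\sqrt{r(d-1)}\,\bigr\rceil .
\end{equation}
Thus the threshold is determined up to an absolute factor, and it grows only
like the square root of the number of components.

More precisely (see Theorem \ref{T2}), rank $m\ge2$ is sufficient whenever
\begin{equation}\label{cond}
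(m-1)^{m-1}>\mu,\qquad \mu:=\binom{m+r}{r-1}(d-1)^m.
\end{equation}
For $r=1$ and $d=2,3,4$ this gives the exact value $m_*=d+1$; the case $d=2$
is the threshold from \cite{Kos}. It is enough to check the rank condition on
a subspace of $\R^n$. The constant then depends on $g$ only through the
restriction of its leading forms to that subspace and the variances of its
components, and does not depend on $n$. In contrast to \cite{Kos}, our
constant is not explicit, and in general it has to depend on the lower order
terms (see Remark \ref{rem2}).

The proof also gives information on the Malliavin matrix $J_gJ_g^T$.
For a real matrix $A$ with $r$ rows let
$$
\sigma(A):=\min\{|\lambda A|\colon\lambda\in\R^r,\ |\lambda|=1\},
$$
so that $\sigma(J_g)^2$ is the least eigenvalue of the Malliavin matrix.
If $g$ has rank at least $m\ge1$, then
\begin{equation}\label{ball}
P\bigl(\sigma(J_g(Z))\le t\bigr)\le Ct^q\quad\text{for every }\ 0<q<m\mu^{-1/m}.
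\end{equation}
For $m\ge\ln r$ this range of exponents is optimal up to an absolute factor,
the critical exponent being of order $m^2/(d(m+r))$.

Let us compare \eqref{main} with the usual approaches to regularity.
Birch \cite{Birch} estimated the Fourier transform of the image measure for
forms of large rank. Continuity of the density follows if the mapping is flat
and its fibers have rational singularities (see \cite{AA}, \cite{Rei}, and
also \cite{GHS}; these results concern compactly supported measures).
Herry, Malicet, and Poly \cite{HMP} obtained negative moments of
$\det J_gJ_g^T$ for chaos vectors that are close in law to a normal vector,
and Kane \cite{Kane} described the scalar polynomials whose gradient is often
small. However, if $g$ is homogeneous of degree $d$, it maps the ball of
radius $\rho$ into a set of volume $O(\rho^{rd})$. Hence $g(Z)$ has no bounded
density when $n<rd$, and its characteristic function is not square integrable
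when $n<rd/2$. Also, $(\det J_gJ_g^T)^{-1}$ is not integrable when
$n\le 2r(d-1)$. So each of these properties needs a number of variables of
order at least $rd$. For \eqref{lin}, $3(r+d)$ variables are enough if the
leading forms are generic (see Corollary \ref{cor2}).

We reduce \eqref{lin} to a bound for the coordinate projections of the sets
$\{\sigma(J_g)\le t\}$. This step counts intervals of monotonicity, a device
familiar from van der Corput's lemma and from \cite{BGZZ}. The projections are
then estimated by comparing upper and lower bounds for an interpolation
determinant, in the spirit of the method of Bombieri and Pila \cite{BP}.
The form of the estimate was suggested by the inequality of de Fernex, Ein,
and Musta\c{t}\u{a} \cite{FEM} between the multiplicity and the log canonical
threshold of an ideal. Here $\mu$ plays the role of the Buchsbaum--Rim
multiplicity \cite{BR} of a module. None of these results is used in the
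proofs.

Below $|E|$ is the Lebesgue measure of a set $E$, $\N_0=\{0,1,2,\ldots\}$,
and positive constants $c,C$ may change from line to line.

\section{Proof of the main technical result}

This section is devoted to the following estimate for polynomial matrices.

\begin{theorem}\label{T1}
Let $D\ge1$ and let $H$ be an $r\times k$ matrix whose $i$-th row consists of
real forms of degree $D_i\in\{0,\ldots,D\}$ in $m$ variables. Assume that
$H(x)$ has rank $r$ for every $x\in\C^m\setminus\{0\}$. Let $1\le p\le m$,
let $\pi\colon\R^m\to\R^p$ be the projection onto the first $p$ coordinates,
and let
$$
0<q<p\mu^{-1/p},\qquad \mu=\binom{m+r}{r-1}D^m .
$$
Then for every $K$ there is $C=C(H,D,K,p,q)$ such that
$$
\bigl|\pi\{x\in[-1,1]^m\colon\sigma(M(x))\le t\}\bigr|\le Ct^q,\qquad t>0,
$$
for each real polynomial matrix $M$ such that, for all $i$, the $i$-th row of
$M-H$ has degree less than $D_i$ and coefficients bounded by $K$.
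\end{theorem}

Three lemmas are needed. A finite set $\mathcal A\subset\N_0^s$ is
\emph{lower} if together with each $\alpha$ it contains all $\beta\in\N_0^s$
with $\beta\le\alpha$ coordinatewise. A \emph{tree with gaps}
$\ell_1,\ldots,\ell_s>0$ is a family of points of the form
$$
z_\alpha=\bigl(z(\alpha_1),z(\alpha_1,\alpha_2),\ldots,
z(\alpha_1,\ldots,\alpha_s)\bigr)\in\R^s,\qquad\alpha\in\mathcal A,
$$
where $|z(\alpha_1,\ldots,\alpha_{i-1},j)-z(\alpha_1,\ldots,\alpha_{i-1},j')|\ge\ell_i$
whenever $j\ne j'$. The first lemma is a version of the classical Newton
interpolation on such grids.

\begin{lemma}\label{lem1}
For a tree with gaps $\ell_1,\ldots,\ell_s$ indexed by a lower set $\mathcal A$,
$$
\bigl|\det(z_\alpha^\beta)_{\alpha,\beta\in\mathcal A}\bigr|\ge
\prod_{\alpha\in\mathcal A}\ell_1^{\alpha_1}\cdots\ell_s^{\alpha_s}.
$$
\end{lemma}

\begin{proof}
Write $\alpha=(\alpha',j)$. Replace the row $(\alpha',j)$ by the divided
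difference of the rows $(\alpha',0),\ldots,(\alpha',j)$ with respect to the
last coordinate. This is a triangular transformation of the rows. Its
diagonal entry $\prod_{i<j}(z(\alpha',j)-z(\alpha',i))^{-1}$ is at most
$\ell_s^{-j}$ in absolute value. The new entry in the column $(\beta',j')$ is
$0$ for $j'<j$ and $z_{\alpha'}^{\beta'}$ for $j'=j$. So the new matrix is
block triangular, and its diagonal blocks are the matrices of the same type
for the lower sets $\{\alpha'\colon(\alpha',j)\in\mathcal A\}$. The claim
follows by induction on $s$.
\end{proof}

\begin{lemma}\label{lem2}
Let $N\in\N$ and $\eta>0$. Every Borel set $E\subset[-1,1]^p$ of positive
measure contains a tree indexed by $\{0,\ldots,N\}^p$ whose gaps satisfy
$\ell_1\cdots\ell_p\ge c(p,N,\eta)|E|^{1+\eta}$.
\end{lemma}

\begin{proof}
In a subset of $\R$ of measure at least $\ell$ one can choose, one after
another, $N+1$ points with mutual distances at least $\ell/(2N+2)$. This
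settles the case $p=1$.

For $p>1$ let $E_\ell$ be the set of $x'\in\R^{p-1}$ over which the section
of $E$ has measure at least $\ell$, and let $T=\sup_\ell \ell|E_\ell|$. Since
$|E_\ell|\le\min\{2^{p-1},T/\ell\}$,
$$
|E|=\int_0^2|E_\ell|\,d\ell\le
2^{p-1}\int_0^2(T/\ell)^{1/(1+\eta)}\,d\ell=CT^{1/(1+\eta)}.
$$
Hence $\ell|E_\ell|\ge c|E|^{1+\eta}$ for some $\ell\le2$. Take a tree in
$E_\ell$ given by the induction hypothesis, and choose $N+1$ points in the
section over each of its points. The product of the gaps is at least
$c\,\ell|E_\ell|^{1+\eta}\ge c|E|^{(1+\eta)^2}$. This is enough, because
$\eta$ is arbitrary.
\end{proof}

We now consider polynomials in $x=(x_1,\ldots,x_m)$ and
$\lambda=(\lambda_1,\ldots,\lambda_r)$. The \emph{weight} of a monomial
$x^\gamma\lambda^\nu$ is $|\gamma|-\sum_i\nu_iD_i$, and its
$\lambda$-\emph{degree} is $|\nu|$.

\begin{lemma}\label{lem3}
There is an integer $b_0=b_0(H)$ with the following property. Let $M$ be as
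in Theorem \ref{T1}, let $|\nu|=b$, and put
$$
j(\gamma):=\max\bigl\{0,\ \min\{\lfloor|\gamma|/D\rfloor,b\}-b_0\bigr\}.
$$
Then there is a polynomial $P_{\gamma,\nu}$ such that
$P_{\gamma,\nu}-x^\gamma\lambda^\nu$ is a combination of monomials of
$\lambda$-degree $b$ and of weight smaller than that of $x^\gamma\lambda^\nu$,
and
$$
|P_{\gamma,\nu}(x,\lambda)|\le C|\lambda M(x)|^{j(\gamma)}
\quad\text{on }[-2,2]^{m+r}.
$$
The number $C$ and the coefficients of $P_{\gamma,\nu}$ are bounded in terms
of $H,D,K,\gamma,\nu$.
\end{lemma}

\begin{proof}
Let $R_b$ be the real span of the monomials of weight $0$ and
$\lambda$-degree $b$. Each of these monomials is a product of $b$ monomials
from $R_1$. The entries $y_1,\ldots,y_k$ of the row $\lambda H(x)$ belong
to $R_1$.

Every monomial from $R_1$ vanishes at every complex point where
$\lambda H(x)=0$. Indeed, if $x\ne0$, then $\lambda=0$. If $x=0$, then only
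the monomials $\lambda_i$ with $D_i=0$ need to be considered, and they vanish
because the constant rows of $H$ are linearly independent. By the
Nullstellensatz, some power of each monomial from $R_1$ lies in the ideal
$(y_1,\ldots,y_k)$. So this ideal contains $R_b$ for all $b$ greater than
some $b_0$. Taking real parts, and then homogeneous components with respect
to the weight and the $\lambda$-degree, we get
$$
R_b=y_1R_{b-1}+\ldots+y_kR_{b-1},\qquad b>b_0 .
$$

If $j(\gamma)=0$, take $P_{\gamma,\nu}=x^\gamma\lambda^\nu$. Otherwise
$x^\gamma\lambda^\nu$ is divisible by a monomial from $R_{j(\gamma)+b_0}$,
since $D_i\le D$ for all $i$. Therefore
$$
x^\gamma\lambda^\nu=\sum_{|\omega|=j(\gamma)}s_\omega(x,\lambda)\,(\lambda H(x))^\omega ,
$$
where all monomials of $s_\omega$ have $\lambda$-degree $b-j(\gamma)$ and the
same weight as $x^\gamma\lambda^\nu$. All monomials in the entries of
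$\lambda(M-H)$ have $\lambda$-degree one and negative weight. Hence
$P_{\gamma,\nu}:=\sum_\omega s_\omega\,(\lambda M)^\omega$ has the required
properties.
\end{proof}

{\bf Proof of Theorem \ref{T1}.}
We may assume that $t\le1$. The set under consideration is covered by the
compact sets $E_1,\ldots,E_r$, where $E_i$ consists of all $x\in[-1,1]^m$
such that $|\lambda M(x)|\le\sqrt r\,t$ for some $\lambda\in[-1,1]^r$ with
$\lambda_i=1$. These sets are treated in the same way, so we estimate
$v:=|\pi E_r|$, assuming that $v>0$. Set $\lambda_r=1$ and divide the
remaining variables into
$$
x'=(x_1,\ldots,x_p),\qquad
y=(x_{p+1},\ldots,x_m,\lambda_1,\ldots,\lambda_{r-1})\in\R^s,
$$
where $s=m-p+r-1$. Fix $a$ with $q/p<a<\mu^{-1/p}$. For a large integer $b$,
to be chosen independently of $M$ and $t$, let
$$
\mathcal A:=\{(\alpha,\beta)\in\N_0^p\times\N_0^s\colon a|\alpha|+|\beta|\le b\},
\quad
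\Sigma_1:=\sum_{\mathcal A}|\alpha|,\quad \Sigma_2:=\sum_{\mathcal A}|\beta| .
$$
Let $N$ be the largest coordinate of an element of $\mathcal A$, and let
$\eta>0$. The constants below may depend on $b$ and $\eta$, but not on $M$
or $t$.

Take a tree $(x'_\alpha)$ in $\pi E_r$ given by Lemma \ref{lem2}. For each
$\alpha$ choose $y_\alpha\in[-1,1]^s$ such that $|\lambda M(x)|\le\sqrt r\,t$
at the point $(x'_\alpha,y_\alpha)$. The points
$$
z_{\alpha,\beta}:=(x'_\alpha,\ y_\alpha+t\beta/N),\qquad(\alpha,\beta)\in\mathcal A,
$$
form a tree in $[-2,2]^{p+s}$ whose last $s$ gaps equal $t/N$. At all these
points $|\lambda M(x)|\le Ct$. Let $\Delta$ be the determinant from
Lemma \ref{lem1} for this tree. The set $\mathcal A$ is symmetric in
$\alpha_1,\ldots,\alpha_p$, so that lemma gives
\begin{equation}\label{low}
|\Delta|\ge c\,v^{(1+\eta)\Sigma_1/p}\,t^{\Sigma_2}.
\end{equation}

We next bound $\Delta$ from above. Each column of $\Delta$ consists of the
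values of a monomial of $\lambda$-degree at most $b$. Multiplying by a power
of $\lambda_r=1$, we make this degree exactly $b$. Only finitely many
monomials of $\lambda$-degree $b$ have weight below a given number, so the
triangular relations of Lemma \ref{lem3} can be inverted. Thus each of our
monomials is a combination, with bounded coefficients, of a bounded number of
the polynomials $P_{\gamma,\nu}$, $|\nu|=b$. By multilinearity, $\Delta$ is a
bounded combination of determinants whose columns are the values of
$\#\mathcal A$ \emph{distinct} polynomials $P_{\gamma,\nu}$. The column of
$P_{\gamma,\nu}$ is bounded by $Ct^{j(\gamma)}$, and
$$
j(\gamma)\ge b-b_0-1-(b-|\gamma|/D)_+ .
$$
Therefore
\begin{equation}\label{up}
|\Delta|\le Ct^{(b-b_0-1)\#\mathcal A-\Sigma_3},\qquad
\Sigma_3:=\sum_{|\nu|=b}\ \sum_{\gamma\in\N_0^m}(b-|\gamma|/D)_+ .
\end{equation}
From \eqref{low} and \eqref{up} we obtain
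$$
v^{1+\eta}\le Ct^{p\Sigma_4/\Sigma_1},\qquad
\Sigma_4:=(b-b_0-1)\#\mathcal A-\Sigma_2-\Sigma_3 .
$$

It remains to choose $b$. Put $B=b^{m+r}/(m+r)!$ and note that $p+s+1=m+r$.
Comparing the sums with integrals over simplices, we find that, as
$b\to\infty$,
$$
\frac{b\,\#\mathcal A}{B}\to(p+s+1)a^{-p},\qquad
\frac{\Sigma_1}{B}\to p\,a^{-p-1},\qquad
\frac{\Sigma_2}{B}\to s\,a^{-p},
$$
$$
\Sigma_3\sim\frac{b^{r-1}}{(r-1)!}\cdot\frac{D^mb^{m+1}}{(m+1)!}=\mu B .
$$
Consequently,
$$
p\Sigma_4/\Sigma_1\to a(p+1-\mu a^p)>ap>q .
$$
For $b$ large and $\eta$ small we get $v\le Ct^q$.
\qed

\section{Bounds for the total variation distance}

Let $h$ be a system of $r$ real forms of degrees $d_1,\ldots,d_r$ on $\R^k$.
Denote by $\mathcal G(h)$ the class of polynomial mappings
$g\colon\R^n\to\R^r$, with arbitrary $n\ge k$, such that $\deg g_i\le d_i$ and
the homogeneous part of $g_i$ of degree $d_i$ coincides with $h_i$ on
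$\R^k\times\{0\}$. Any other $k$-dimensional subspace can be moved to this
one by a rotation, which preserves the law of $Z$. Put
$$
S(g):=1+\|g(Z)-\E g(Z)\|_2 .
$$

\begin{theorem}\label{T2}
Let $d\ge2$, $1\le d_i\le d$, and $\rk h\ge m\ge1$, and let $\mu$ be as in
\eqref{cond}. Let $g\in\mathcal G(h)$ and let $f\colon\R^n\to\R^r$ be a
polynomial mapping of degree at most $l$.

{\rm(i)} If $m\ge2$ and $(m-1)^{m-1}>\mu$, then
$$
\TV\bigl(f(Z),g(Z)\bigr)\le C\,S(g)^k\,\|f(Z)-g(Z)\|_2 .
$$

{\rm(ii)} For every $q\in(0,m\mu^{-1/m})$ and all $t>0$,
\begin{gather*}
P\bigl(\sigma(J_g(Z))\le t\bigr)\le C\,S(g)^k\,t^q,\\
\TV\bigl(f(Z),g(Z)\bigr)\le C\,S(g)^k\,\|f(Z)-g(Z)\|_2^{q/(1+q)} .
\end{gather*}

The constants depend only on $h,d,m,l$ and, in {\rm(ii)}, on $q$.
\end{theorem}

We begin by choosing coordinates. The set $V(h)$ is a cone of dimension at
most $k-m$. So the complexification of almost every $m$-dimensional subspace
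of $\R^k$ meets it only at the origin. After a generic rotation of $\R^k$ we
may and will assume that this holds for all coordinate subspaces of
dimension $m$. Let $\pi_i\colon\R^k\to\R^{k-1}$ delete the $i$-th coordinate.
For a polynomial mapping $G$ on $\R^k$, let $[G]$ be one plus the sum of the
absolute values of the coefficients of its non-constant monomials.

\begin{lemma}\label{lem4}
Let $G\in\mathcal G(h)$ be defined on $\R^k$, let $R\ge[G]$, and let
$E(t)=\{x\in[-R,R]^k\colon\sigma(J_G(x))\le t\}$. Then
$$
|E(t)|\le CR^kt^q\quad\text{for }\ 0<q<m\mu^{-1/m}.
$$
If $m\ge2$, then also, for all $i$,
$$
|\pi_iE(t)|\le CR^{k-1}\min\{1,t^{q_1}\}\quad\text{for }\ 0<q_1<(m-1)\mu^{-1/(m-1)} .
$$
The constants do not depend on $G$, $R$, or $t$.
\end{lemma}

\begin{proof}
Let $\widetilde G_j(x)=R^{-d_j}G_j(Rx)$. This mapping has leading forms $h$,
and the coefficients of its other non-constant monomials are bounded by one.
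The matrix $J_{\widetilde G}(x)$ is obtained from $J_G(Rx)$ by multiplying the
rows by the numbers $R^{1-d_j}\le1$. Hence
$\sigma(J_{\widetilde G}(x))\le\sigma(J_G(Rx))$.

Choose $m$ coordinates, including the $i$-th one, and fix the values of the
others in $[-1,1]$. As a function of the chosen coordinates,
$J_{\widetilde G}$ satisfies the assumptions of Theorem \ref{T1}. Here
$D=d-1$, the matrix $H$ is the restriction of $J_h$ to the coordinate
subspace, and $K$ depends only on $h$. Apply that theorem with $p=m$ and with
$p=m-1$, integrate over the fixed coordinates, and rescale.
\end{proof}

\begin{lemma}\label{lem5}
Let $G,U\colon\R^k\to\R^r$ be polynomial mappings of degree at most $l$. Let
$B$ be a closed ball on which $|U|+\|J_U\|\le\varepsilon$, where
$\varepsilon>0$ and $\|\cdot\|$ is the operator norm. Put
$E(t)=\{x\in B\colon\sigma(J_G(x))\le t\}$. Then, for all $t\ge2\varepsilon$
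and $\varphi\in C_0^\infty(\R^r)$ with $\|\varphi\|_\infty\le1$,
$$
\int_B\bigl[\varphi(G+U)-\varphi(G)\bigr]dx\le
2|E(t)|+C(r,l)\,\varepsilon\sum_{j=0}^\infty\frac1{2^jt}
\sum_{i=1}^k|\pi_iE(2^{j+1}t)| .
$$
\end{lemma}

\begin{proof}
The integral over $E(t)$ is at most $2|E(t)|$. Let
$A_j=E(2^{j+1}t)\setminus E(2^jt)$. For $\tau\in[0,1]$ let $G_\tau=G+\tau U$
and $J=J_{G_\tau}$. On $A_j$ we have
$\sigma(J)\ge2^jt-\varepsilon\ge2^{j-1}t$. So the vector field
$v=J^T(JJ^T)^{-1}U$ is defined on $A_j$, satisfies $Jv=U$, and
$|v|\le2\varepsilon/(2^jt)$ there. Thus
$$
\int_{A_j}\bigl[\varphi(G+U)-\varphi(G)\bigr]dx=
\int_0^1\sum_{i=1}^k\int_{A_j}v_i\,\partial_i[\varphi(G_\tau)]\,dx\,d\tau .
$$

Consider a line parallel to the $i$-th axis. The inequality $\sigma(J_G)>u$
means that the leading principal minors of $J_GJ_G^T-u^2I$ are positive, and
these are polynomials of bounded degree. Moreover, $v_i$ is a rational
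function of bounded degree. Hence the line meets $A_j$ in at most $C(r,l)$
intervals or points, on each of which $v_i$ is monotone. Integration by parts
bounds the integral of $v_i\,\partial_i[\varphi(G_\tau)]$ over such an
interval by $4\sup_{A_j}|v_i|$. Only the lines over
$\pi_iA_j\subset\pi_iE(2^{j+1}t)$ contribute. Summation over $i$ and $j$
completes the proof.
\end{proof}

{\bf Proof of Theorem \ref{T2}.}
We may assume that $l\ge d$. Write $Z=(X,Y)$ with $X\in\R^k$. Fix $Y$ and put
$$
G=g(\cdot,Y),\qquad U=f(\cdot,Y)-g(\cdot,Y),\qquad u=(\E_X|U(X)|^2)^{1/2}.
$$
Let $B_\rho$ be the centered ball of radius $\rho$ in $\R^k$ and let
$R=\rho+[G]$. Since all norms on a finite-dimensional space of polynomials
are equivalent, Lemma \ref{lem5} applies to $B_\rho$ with
$\varepsilon=C(1+\rho)^lu$ (if $u=0$, there is nothing to estimate). Denote
the integral in that lemma by $I_\rho$.

In case (i) we can take $q_1>1$ in Lemma \ref{lem4}. Then
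$|E(t)|\le2R|\pi_1E(t)|\le CR^kt$, and
$$
\sum_{j=0}^\infty(2^jt)^{-1}\min\{1,(2^{j+1}t)^{q_1}\}\le C
\quad\text{for all }t>0 .
$$
The choice $t=2\varepsilon$ gives $I_\rho\le CR^k\varepsilon$.

In case (ii) we bound the projections by $(2R)^{k-1}$ and get
$I_\rho\le CR^k(t^q+\varepsilon/t)$. For $\varepsilon\le1$ take
$t=2\varepsilon^{1/(1+q)}$, and for $\varepsilon>1$ use $I_\rho\le2|B_\rho|$.

So in both cases $I_\rho\le CR^k\varepsilon^\theta$, where $\theta=1$ in (i)
and $\theta=q/(1+q)$ in (ii). The identity
$e^{-|x|^2/2}=\int_0^\infty 1_{B_\rho}(x)\,\rho e^{-\rho^2/2}\,d\rho$
now yields
\begin{equation}\label{c1}
\E_X\bigl[\varphi(f(X,Y))-\varphi(g(X,Y))\bigr]\le C[G]^ku^\theta .
\end{equation}
In the same way the first estimate of Lemma \ref{lem4} gives
\begin{equation}\label{c2}
P_X\bigl(\sigma(J_G(X))\le t\bigr)\le C[G]^kt^q .
\end{equation}

Finally, we integrate in $Y$. We have
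$[G]\le1+C(\E_X|g(Z)-\E g(Z)|^2)^{1/2}$. On polynomials of degree at most $d$
the Gaussian $L^{2k}$- and $L^2$-norms are equivalent, with constants
independent of $n$ (see \cite[Chapter 5]{Gaus}). Hence
$\E[G]^{2k}\le CS(g)^{2k}$. Since $\E u^2=\|f(Z)-g(Z)\|_2^2$, both total
variation bounds follow from \eqref{c1} by the Cauchy--Schwarz and Jensen
inequalities. The remaining bound follows from \eqref{c2}, because
$\sigma(J_g(X,Y))\ge\sigma(J_G(X))$.
\qed

\section{Optimality of the rank condition}

The next theorem shows that the term $\sqrt{r(d-1)}$ is needed even when $f$
is a shift of $g$. Let $e_r$ be the last basis vector of $\R^r$.

\begin{theorem}\label{T3}
Let $r\ge1$ and $d\ge2$.

{\rm(i)} For every $m\ge1$ there is a polynomial mapping $g$ of rank $m$, with
$r$ components of degree $d$, such that for all small $t>0$
$$
\TV\bigl(g(Z)+te_r,g(Z)\bigr)\ge ct^\theta,\qquad
P\bigl(\sigma(J_g(Z))\le t\bigr)\ge ct^\theta,
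$$
where $\theta=\dfrac{m}{(d-1)\lceil r/m\rceil}$.

{\rm(ii)} There is a polynomial mapping $g$ of rank $d$, with $r$ components
of degree $d$, such that $\TV(g(Z)+te_r,g(Z))\ge ct\ln(1/t)$ for all small
$t>0$.
\end{theorem}

\begin{proof}
Write $g=(g',g_r)$. For any Borel function $\psi$, comparing the two laws on
the set $\{y\colon y_r\le\psi(y')+t/2\}$ gives
\begin{equation}\label{graph}
\TV\bigl(g(Z)+te_r,g(Z)\bigr)\ge P\bigl(|g_r(Z)-\psi(g'(Z))|<t/2\bigr).
\end{equation}
It suffices to construct examples with at most $r$ components. Indeed, to a
mapping of rank $m$ we can adjoin a new first component $x_1^d+\ldots+x_m^d$
in new variables. This preserves the rank and all the stated lower bounds.

(i) Let $D=d-1$ and $L=\lceil r/m\rceil-1$, so that $mL+1\le r$. The variables
are $u_0,\ldots,u_L\in\R^m$, and we also write $w=u_0$. Choose real linear
forms $a_{j,i}(w)$, $1\le j\le L$, $1\le i\le m$, any $m$ of which are linearly
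independent. Put
$A_j(w)=\operatorname{diag}(a_{j,1}(w)^D,\ldots,a_{j,m}(w)^D)$. We take
$g=(G_1,\ldots,G_L,F)$, where
$$
G_j=u_{j-1}+A_j(w)u_j+Q_j(w)\in\R^m,\qquad F=F(w)\in\R ,
$$
and $F$ and the components of $Q_j$ are generic real forms of degree $d$.

Let $h$ be the system of leading forms of $g$. We check that $\rk h=m$. The
set $V(h)$ contains the subspace $\{w=0\}$, which has codimension $m$. Consider
a complex point with $w\ne0$ and let $I=\{(j,i)\colon a_{j,i}(w)=0\}$. Then
$s:=\#I\le m-1$, and the points with a given $I$ form a set of codimension $s$.
For $j\ge1$ the variable $u_{j,i}$ occurs in only one leading form, where its
coefficient is $a_{j,i}(w)^D$. So a linear relation between the rows of $J_h$
can involve only $F$ and the components indexed by $I$. In that case the
gradients in $w$ of these $s+1$ forms are linearly dependent. At a fixed point,
these gradients depend on the coefficients of $(Q,F)$ through a surjective
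affine mapping. Their dependence is therefore a condition of codimension $m-s$
on $(Q,F)$. Thus the pairs consisting of $(Q,F)$ and a point of $V(h)$ with
$w\ne0$ have codimension at least $m$. The same is then true of the fiber over
a generic $(Q,F)$, which may be chosen real. Hence $\rk h=m$.

The mapping $(u_0,\ldots,u_L)\mapsto(y,z)$, where $y=(G_1,\ldots,G_L)$ and
$z=u_L$, has identity differential at the origin. We use $(y,z)$ as
coordinates on a small neighborhood $\Omega=\{|y|<c_0,\ |z|<c_0\}$ of the
origin. Let a dot denote the derivative in a unit direction of $z$, with $y$
fixed. Differentiating the equation $G_j=y_j$ gives
$$
\dot u_{j-1}=-A_j(w)\dot u_j-B_j\dot w,\qquad
B_j:=\partial_w\bigl(A_j(w)u_j+Q_j(w)\bigr).
$$
The matrices $A_j$ and $B_j$ vanish at the origin. So we may assume that
$\|A_j\|\le1$ and $\sum_j\|B_j\|\le1/2$ on $\Omega$. Iterating the last
equality, we get $|\dot w|\le\prod_j\|A_j(w)\|+|\dot w|/2$. Hence
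$$
|\dot w|\le C|w|^{DL},\qquad |\dot F|\le C|w|^{D(L+1)} .
$$
It follows that $|w(y,\tau z)|\le C|w(y,z)|$ for $\tau\in[0,1]$. For $L\ge1$
this is Gronwall's inequality, and for $L=0$ we simply have $w=z$. Put
$\psi(y)=F(w(y,0))$ for $|y|<c_0$ and $\psi(y)=0$ otherwise. Then, on $\Omega$,
$$
|F-\psi(G_1,\ldots,G_L)|\le C|w|^{D(L+1)},\qquad
\sigma(J_g)\le C|w|^{D(L+1)} .
$$
The second bound is obtained by multiplying $J_g$ by the row
$(-\partial_yF,1)$. For small $\rho$, the set $\Omega\cap\{|w|\le\rho\}$ has
Gaussian measure at least $c\rho^m$. It remains to take
$\rho=ct^{1/(D(L+1))}$ and use \eqref{graph}.

(ii) The form $F=x_1^d+\ldots+x_{d-1}^d-x_d^d$ on $\R^d$ has rank $d$. It
vanishes at $(1,0,\ldots,0,1)$, where its gradient is nonzero. Let $B$ be a
ball around this point, so small that the balls $2^{-j}B$ are disjoint. Then
$|B\cap\{|F|<t\}|\ge ct$ for $t\le1$. By homogeneity,
$|2^{-j}B\cap\{|F|<t\}|\ge ct$ whenever $2^{jd}t\le1$. So
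$P(|F(Z)|<t)\ge ct\ln(1/t)$, and we apply \eqref{graph} with $\psi=0$.
\end{proof}

\begin{remark}\label{rem2}{\rm
The constant in Theorem \ref{T2}(i) cannot be made independent of
$g\in\mathcal G(h)$. Let $h_1,\ldots,h_r$ be the sums of squares of $r$
disjoint groups of $r-1$ variables, the last group being $x_1,\ldots,x_{r-1}$.
Then $\rk h=r-1$, and \eqref{cond} holds for large $r$. Put $g_j=h_j+Tx_j$ for
$j<r$, and $g_r=h_r$. Then $g_r-T^{-2}\sum_{j<r}g_j^2\to0$ pointwise as
$T\to\infty$. By \eqref{graph},
$\liminf_{T\to\infty}\TV(g(Z)+te_r,g(Z))\ge1$ for every fixed $t>0$.
}\end{remark}

\section{Applications}

We start with the two-sided bounds announced in the introduction.

\begin{corollary}\label{cor1}
Let $r\ge1$ and $d\ge2$. Then \eqref{main} holds, and $m_*(1,d)=d+1$ for
$d=2,3,4$.

Next, let $m\ge\max\{1,\ln r\}$. Let $q_*$ be the supremum of all $q$ such that
$P(\sigma(J_g(Z))\le t)=O(t^q)$ for every $g$ of rank at least $m$ with $r$
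non-constant components of degree at most $d$. Then
$$
\frac{e^{-3}m^2}{(d-1)(m+r)}\le q_*\le\frac{2m^2}{(d-1)(m+r)} .
$$
\end{corollary}

\begin{proof}
Let $D=d-1$. In Theorem \ref{T3}(i) we have $\theta\le m^2/(rD)$, which is less
than one for $m<\sqrt{rD}$. Together with part (ii) of that theorem, this
proves the lower bound in \eqref{main}.

For the upper bound we verify \eqref{cond} for $m\ge d+4\sqrt{rD}$. Put
$z=\sqrt{r/D}$ and $p=m-1$, so that $p\ge D(1+4z)$. We have
$$
\binom{m+r}{r-1}\le\frac{(1+z)^{m+r}}{z^{r-1}}
=(1+z)^{p+2}(1+1/z)^{r-1}\le(1+z)^{p+2}e^{Dz},
$$
and $D(1+z)^2=(\sqrt D+\sqrt r)^2\le(1+\sqrt{rD})^2<e^{2Dz}$. Hence
$\mu<D^p(1+z)^pe^{3Dz}$. On the other hand, the inequality $\ln x\ge1-1/x$ gives
$$
p^p\ge D^p(1+4z)^p\ge D^p(1+z)^p\exp\frac{3pz}{1+4z}\ge D^p(1+z)^pe^{3Dz}.
$$
This proves \eqref{cond}. For $r=1$, $m=d+1$, and $d=2,3,4$, condition
\eqref{cond} reads $4>1$, $27>16$, and $256>243$.

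The upper bound for $q_*$ follows from Theorem \ref{T3}(i), since
$\lceil r/m\rceil\ge(m+r)/(2m)$. The lower bound follows from
Theorem \ref{T2}(ii), since
$$
\binom{m+r}{m+1}^{1/m}\le\Bigl(\frac{e(m+r)}{m+1}\Bigr)^{1+1/m}
\le\frac{e(m+r)}{m}\,(er)^{1/m}\le\frac{e^3(m+r)}{m}. \qedhere
$$
\end{proof}

For generic leading forms the condition becomes a condition on the number of
variables.

\begin{corollary}\label{cor2}
Let $d\ge2$ and $n\ge3(r+d)$. For all systems $h$ of $r$ real forms of degree
$d$ on $\R^n$ outside a proper algebraic subset, \eqref{lin} holds for every
$g\in\mathcal G(h)$.
\end{corollary}

\begin{proof}
For fixed $x\ne0$ the linear mapping $h\mapsto J_h(x)$ is surjective. The
$r\times n$ matrices of rank less than $r$ have codimension $n-r+1$. Hence a
generic $h$ satisfies $\rk h\ge n-r+1\ge d+2(r+d)\ge d+4\sqrt{rd}$.
\end{proof}

\begin{remark}{\rm
The order $r+d$ is optimal here. For $n<r$ the law of $g(Z)$ is singular,
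whereas \eqref{lin} implies that it has a density. For $n<d$ and homogeneous
$g$, the bound \eqref{lin} contradicts \eqref{graph} with $\psi=0$.

An explicit example with different degrees is the vector of power sums
$g_j=x_1^j+\ldots+x_n^j$, $1\le j\le r$, where $r\ge2$. Here $V(g)$ consists of
the points with fewer than $r$ distinct coordinates, so the rank is $n-r+1$.
Thus \eqref{lin} holds for $n\ge6r$, although by scaling the density is
unbounded as long as $n<r(r+1)/2$.
}\end{remark}

The last application concerns the smoothness of densities and the
Kantorovich--Rubinstein distance $d_{\rm KR}$. This distance is defined like
$\TV$, with the additional restriction $\|\nabla\varphi\|_\infty\le1$.

\begin{corollary}\label{cor3}
Let $h$, $m$, $\mu$ be as in Theorem \ref{T2} and let $j\in\N$. Assume that
either $j=1$, $m\ge2$, and \eqref{cond} holds, or $2j<m\mu^{-1/m}$. Then, for
every $g\in\mathcal G(h)$, the vector $g(Z)$ has a density whose distributional
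derivatives of order at most $j$ are finite measures. Their norms are bounded
in terms of $h,d,m,j$, and $S(g)$. If $f$ satisfies the same assumptions,
possibly with another $h$, then
$$
\TV\bigl(f(Z),g(Z)\bigr)\le C\,d_{\rm KR}\bigl(f(Z),g(Z)\bigr)^{j/(j+1)},
$$
where $C$ depends only on these data for $f$ and $g$.
\end{corollary}

\begin{proof}
In the first case, Theorem \ref{T2}(i) applied to the shifts of $g$ shows that
the law has a density of bounded variation.

In the second case we use Malliavin's integration by parts in the variable
$X$, with the notation of the proof of Theorem \ref{T2}. Let $J=J_G$ and
$\sigma=\sigma(J)$. Where $\sigma>0$, put $J^+=J^T(JJ^T)^{-1}$ and
$\Pi=I-J^+J$. Then $\|J^+\|=\sigma^{-1}$, $\|\Pi\|\le1$, and
\begin{align*}
\partial J^+&=-J^+(\partial J)J^++\Pi(\partial J)^T(J^+)^TJ^+,\\
\partial\Pi&=-J^+(\partial J)\Pi-\Pi(\partial J)^T(J^+)^T .
\end{align*}
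So each differentiation costs at most one more factor $\sigma^{-1}$. Given
indices $i_1,\ldots,i_j$, let $v_s$ be the column of $J^+$ with number $i_s$.
Put $W_0=1$ and
$W_s=W_{s-1}\langle x,v_s\rangle-\operatorname{div}(W_{s-1}v_s)$. By induction,
the derivatives of $W_s$ of order $a\ge0$ are bounded by
$$
C\bigl([G](1+|x|)\bigr)^C(1+\sigma^{-1})^{2s+a}.
$$
By \eqref{c2} and H\"older's inequality, this expression is integrable in
$(X,Y)$ when $2s+a\le2j$. Since $m>2$, Lemma \ref{lem4} shows that almost every
line parallel to a coordinate axis misses the set $\{\sigma=0\}$. So we may
integrate by parts along these lines, and we obtain
$$
\E\bigl[\partial_{i_1}\cdots\partial_{i_s}\varphi(g(Z))\bigr]
=\E\bigl[\varphi(g(Z))W_s\bigr]\le C\|\varphi\|_\infty,\qquad s\le j .
$$
This proves the first claim.

The second claim follows by the usual smoothing argument (compare \cite{BKZ}).
Take $\chi\in C_0^\infty(\R^r)$ with integral one and with vanishing moments of
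orders $1,\ldots,j-1$. Convolution with $t^{-r}\chi(\cdot/t)$, where $0<t\le1$,
changes each of the two laws by at most $Ct^j$ in total variation. The two
convolutions differ by at most $Ct^{-1}d_{\rm KR}(f(Z),g(Z))$. It remains to
optimize in $t$.
\end{proof}

\end{document}
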